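\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ub}{\mathrm{ub}}
\newcommand{\Bt}{\mathrm{B}}
\newcommand{\eps}{\varepsilon}
\newcommand*\dif{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\title[Push-forward bounds in high dimension]{Stagnation of the push-forward sum-of-squares hierarchy in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{polynomial optimization; sums of squares; push-forward measure; large deviations; orthogonal polynomials}
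\subjclass{90C22, 90C23, 60F10, 42C05}

\begin{document}

\begin{abstract}
Lasserre's push-forward hierarchy bounds the minimum of a polynomial from above. At level $r$ it uses matrices of size $r+1$, whatever the number $n$ of variables. Slot and Wiedmer showed that under a Gaussian reference measure its limit can lie strictly above the minimum. We ask how the hierarchy behaves as $n$ grows, and we answer this for the averages $\frac1n\sum_i g(x_i)$ of a univariate polynomial $g$. We determine, up to constants and for all $n$ and $r$, how much level $r$ improves on level $0$, which is the mean of the objective. For sextic $g$, all levels together improve on it by only $\Theta(n^{-2/5})$. For quartic $g$, a fixed improvement takes level $\exp((c+o(1))\sqrt n)$, and we identify $c$ as a half-derivative of a large deviation rate function. The standard measure-based hierarchy needs level $\Theta(n)$ in both cases. We treat all reference densities $\exp(-\sum_i|x_i|^\alpha)$, and we prove a dimension-free inequality which extends the obstruction to convex and to sparse polynomials.
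\end{abstract}

\maketitle

\section{Introduction}
Let $f\in\R[\x]$ be a polynomial in $n$ variables with minimum $f_{\min}$ on $\R^n$, and let $\mu$ be a probability measure with finite moments. Averaging $f$ against any probability density gives an upper bound on $f_{\min}$. Lasserre~\cite{Las11} takes the best density in the cone $\Sigma[\x]_{2r}$ of sums of squares of degree at most $2r$:
\[
\ub(f,\mu)_r:=\min_{\sigma\in\Sigma[\x]_{2r}}\Big\{\int f\sigma\dif\mu:\int\sigma\dif\mu=1\Big\}.
\]
We call these the \emph{standard bounds}. They are eigenvalues of matrices of size $\binom{n+r}{r}$.

\subsection*{Push-forward measures}
To avoid such large matrices, Lasserre~\cite{Las20} admits only densities $\sigma\circ f$, with $\sigma$ a univariate sum of squares. The optimum is attained at a single square, so the resulting \emph{push-forward bounds} are
\begin{equation}\label{EQ:pf}
\ub_\#(f,\mu)_r:=\min_{p\in\R[t],\ \deg p\le r}\Big\{\int f\,p(f)^2\dif\mu:\int p(f)^2\dif\mu=1\Big\}.
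\end{equation}
They depend only on the distribution $f_\#\mu$ of $f$ under $\mu$, and the matrices have size $r+1$. For the Lebesgue measure on a sufficiently regular compact set, both hierarchies approach the minimum over that set at rate $O(\log^2r/r^2)$~\cite{SL21}. See~\cite{LS26} for a survey.

\subsection*{The non-compact setting}
For $\alpha>0$, let $\Gamma_\alpha$ be the probability measure on $\R^n$ with density proportional to $\exp(-\sum_i|x_i|^\alpha)$. It is a product measure, and $\Gamma_2$ is Gaussian. For these measures the two hierarchies behave differently.

\begin{theorem}[\cite{Las11,SW24}]\label{THM:known}
If $\alpha\ge1$, then $\ub(f,\Gamma_\alpha)_r\to f_{\min}$ as $r\to\infty$ for every polynomial $f$ that attains its minimum. On the other hand, for each $\alpha>0$, the univariate polynomial $g(x)=x^2+x^{2\lceil\alpha\rceil+2}$ has $\lim_r\ub_\#(g,\Gamma_\alpha)_r>g_{\min}$.
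\end{theorem}
\noindent The second statement is due to Slot and Wiedmer~\cite{SW24}. For $\alpha=2$, Gribling, Klep and Kumar~\cite{GKK26} recently sharpened the first to a rate $O(1/r)$.

\subsection*{The role of the dimension}
In all these results $f$, and hence $n$, is fixed. But the purpose of the push-forward bounds is to handle large $n$, and their matrices are small only if the level one needs is small. This raises two questions. \emph{When the bounds converge, how fast must $r$ grow with $n$? When they do not, does the gap of Slot and Wiedmer fade in high dimension, or does it grow?} The multivariate examples in~\cite{SW24} depend on one variable only, so they do not decide this.

\subsection{Our contributions}
Level $0$ of either hierarchy returns the mean $\bar f:=\int f\dif\Gamma_\alpha$. We measure progress by the \emph{gain}
\[
\Delta_r(f):=\bar f-\ub_\#(f,\Gamma_\alpha)_r,
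\]
which is nondecreasing in $r$. Fix a univariate polynomial $g$ of even degree $d\ge2$ with leading coefficient $g_d>0$, and put
\[
f_n(\x):=\frac1n\sum_{i=1}^ng(x_i),\qquad m:=\bar g-g_{\min}.
\]
For every $n$, the polynomial $f_n$ has mean $\bar g$ and minimum $g_{\min}$. So the bounds converge to the minimum exactly when $\Delta_r(f_n)\to m$. Throughout, we write
\[
\gamma:=\min\{1,\alpha/d\},\qquad\Lambda(\theta):=\int_0^\theta\min\{1,k^{-1/(2\gamma)}\}\dif k.
\]
The function $\Lambda$ is bounded if $d>2\alpha$, grows logarithmically if $d=2\alpha$, and grows like $\theta^{1-1/(2\gamma)}$ if $d<2\alpha$. Our first result gives the gain at every level in every dimension.

\begin{theorem}[The gain]\label{THM:order}
Let $\alpha>0$ and $N:=n^{\gamma/(2-\gamma)}$. For all $n,r\ge1$,
\[
\Delta_r(f_n)\asymp
\begin{cases}
\sqrt{r/n}&\text{if } r\le N,\\
\min\big\{1,\ \sqrt{N/n}\cdot\Lambda(r/N)^{2/3}\big\}&\text{if } r\ge N,
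\end{cases}
\]
with implied constants depending only on $g$ and $\alpha$.
\end{theorem}

If $d>2\alpha$, the limit of the hierarchy thus tends to the \emph{mean} of the objective as $n\to\infty$. For the Gaussian example $g=x^2+x^6$ of~\cite{SW24}, whose minimum is $0$, we get
\[
\lim_{r\to\infty}\ub_\#(f_n,\Gamma_2)_r=\tfrac{19}{8}-\Theta(n^{-2/5}).
\]

Second, we compute the level needed for a prescribed gain $u\in(0,m)$, namely
\[
R_n(u):=\inf\{r:\Delta_r(f_n)\ge u\}.
\]
The answer involves Cram\'er's rate function $I$ for the lower tail of $f_n$, and its derivative $H$ of order one half (up to normalization):
\begin{equation}\label{EQ:IH}
I(u):=\sup_{\lambda\ge0}\Big\{\lambda u-\log\int_\R e^{\lambda(\bar g-g)}\dif\Gamma_\alpha\Big\},\qquad H(u):=\int_0^u\frac{I'(v)}{\sqrt{u-v}}\dif v.
\end{equation}

\begin{theorem}[The required level]\label{THM:level}
Fix $u\in(0,m)$ and let $n\to\infty$.
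\begin{enumerate}
\item[(i)] If $d\le\alpha$, then $R_n(u)=\Theta(n)$.
\item[(ii)] If $\alpha<d\le2\alpha$, then, with $\Bt$ the Beta function,
\[
\sum_{k=1}^{R_n(u)}k^{-d/(2\alpha)}\sim\frac{\big(2\,\Bt(\frac\alpha d,\frac12)\big)^{d/(2\alpha)}}{2\pi}\,H(u)\sqrt{g_d\,n}.
\]
In particular $R_n(u)=\Theta(n^{\alpha/(2\alpha-d)})$ for $d<2\alpha$, and for $d=2\alpha$,
\[
\log R_n(u)\sim H(u)\sqrt{g_d\,n}.
\]
\item[(iii)] If $d>2\alpha$, then $R_n(u)=\infty$ for all large $n$.
\end{enumerate}
\end{theorem}

By comparison, for $\alpha\ge1$ the standard bounds reach $\bar g-u$ at level $\Theta(n)$ in every degree (Appendix~\ref{APP:standard}). Table~\ref{TAB} summarizes the Gaussian case.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
&order of $\Delta_r(f_n)$&$R_n(u)$ for large $n$\\\hline
$d=2$&$\min\{1,\sqrt{r/n}\}$&$\Theta(n)$\\
$d=4$&$\min\{1,\sqrt{r/n},\,n^{-1/3}\log^{2/3}(2+rn^{-1/3})\}$&$e^{(H(u)+o(1))\sqrt{g_4n}}$\\
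$d\ge6$&$\min\{\sqrt{r/n},\,n^{-(d-2)/(2d-2)}\}$&$\infty$
\end{tabular}\vspace{0.2cm}
\caption{The push-forward bounds for $f_n$ under $\Gamma_2$.}\label{TAB}
\end{table}

Third, we show that the obstruction does not depend on separability. It only needs a light lower tail and one direction of fast growth.

\begin{definition}
A number $s>0$ is a \emph{spread} of $f$ if, under $\Gamma_\alpha$, we have $\Var f\le s^2$ and $\P(f\le\bar f-ts)\le2e^{-t^2}$ for all $t\ge0$.
\end{definition}

\begin{theorem}[A dimension-free bound]\label{THM:general}
Let $f\in\R[\x]$ have degree $d>\alpha$ and spread $s$, and suppose that the coefficient $M$ of $x_1^d$ in $f$ is positive. Put $N:=(s/M)^{2\gamma/(2-\gamma)}$. Then
\[
\Delta_r(f)\le C\,s\sqrt N\cdot\Lambda(1+r/N)^{2/3}\qquad\text{for all } r\ge0,
\]
where $C$ depends only on $d$ and $\alpha$.
\end{theorem}

By Theorem~\ref{THM:order}, this bound is attained up to a constant by $f_n$, whenever $r\ge N$ and the right-hand side is $O(1)$. It also applies to sparse polynomials (Lemma~\ref{LEM:sparse}) and to all convex ones. Let $\Gamma_2^\omega$ be the image of $\Gamma_2$ under $\x\mapsto\omega\x$.

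\begin{corollary}\label{COR:convex}
Let $\alpha=2$.
\begin{enumerate}
\item[(i)] Let $f\in\R[\x]$ be convex of degree $d\ge6$. Let $s^2=\Var f$, and let $M$ be the maximum of the top-degree form of $f$ on the unit sphere. Then $\Delta_r(f)\le C_d\,s\,(s/M)^{1/(d-1)}$ for all $r$. For $d=4$ the same holds with an extra factor $\log^{2/3}(r+2)$.
\item[(ii)] If $g$ is convex of degree $d\ge6$, then as $n\to\infty$,
\[
\inf_{\omega>0}\ \inf_{r\ge0}\ \ub_\#(f_n,\Gamma_2^\omega)_r=g(0)-O\big(n^{-(d-2)/(2d-2)}\big).
\]
\end{enumerate}
\end{corollary}
\noindent So tuning the variance does not help either. All levels and all variances together do asymptotically no better than evaluating $f_n$ at the origin.

\subsection{High-level approach and related work}
To achieve a gain $u$, the polynomial $p$ in~\eqref{EQ:pf} must be large enough near $\bar f-u$ to compensate for the small probability of that region. At the same time, it must not give too much weight to the upper tail of $f$.

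\medskip\noindent\textbf{Two tails of different size.}
For $f_n$, a deviation of size $u$ below the mean has probability about $e^{-nI(u)}$, because all variables have to cooperate. If $d>\alpha$, the same deviation above the mean has probability about $e^{-cn^\gamma}$, because one large variable suffices. This effect goes back to Nagaev~\cite{Nag69}. On the scale $e^{n}$, the polynomial $p$ must therefore be almost bounded to the right of the mean. It can then grow only like the exponential of a square root to the left. Writing $I$ as a superposition of square roots is Abel's integral equation, and this is where $H$ comes from.

\medskip\noindent\textbf{Weighted polynomials.}
We bound the growth of $p$ by a finite-degree form of the classical logarithmic integral argument of Szeg\H{o} and Krein; see~\cite{Koo88}. The threshold $d=2\alpha$ is familiar from the moment problem: for Gaussian $X$, Berg~\cite{Ber88} showed that $|X|^d$ is determinate exactly when $d\le4$. For the matching constructions we multiply Chebyshev polynomials of a family of intervals. This is a discrete version of the Buyarov--Rakhmanov formula for weighted equilibrium measures~\cite{BR99}, and the right endpoints are essentially Mhaskar--Rakhmanov--Saff numbers~\cite{ST97}.

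\medskip\noindent\textbf{The Lanczos method.}
The bound~\eqref{EQ:pf} is the smallest zero of an orthogonal polynomial of $f_\#\mu$~\cite{Las20}, that is, the lowest Ritz value of a Lanczos process. Hollenberg and Witte~\cite{HW96} and Witte and Bessis~\cite{WB99} study this process for large many-body systems, with a number of steps proportional to the system size. That regime corresponds to case~(i) of Theorem~\ref{THM:level}, which we include for completeness. We know of no earlier treatment of the heavy-tailed cases.

\subsection{Notations}
Probabilities and expectations of functions of $\x$ refer to $\Gamma_\alpha$. We write $\E[F;\mathcal A]$ for $\E[F\mathbf 1_{\mathcal A}]$, $\|F\|_k$ for the $L^k$-norm, and $x_\pm=\max\{\pm x,0\}$. The letters $c,C$ denote positive constants that may change from line to line. In the proof of Theorem~\ref{THM:general} they depend only on $d$ and $\alpha$, and in statements about $f_n$ they may also depend on $g$. Statements about densities hold almost everywhere. The function $\Lambda$ is concave with $\Lambda(0)=0$, and
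\begin{equation}\label{EQ:Lambda}
\theta^{1-1/(2\gamma)}\le\Lambda(\theta)\le\theta\qquad(\theta\ge1).
\end{equation}

\section{One heavy-tailed variable holds back the push-forward bounds}\label{SEC:general}
In this section we prove Theorem~\ref{THM:general} and Corollary~\ref{COR:convex}. The main tool bounds a polynomial to the left of an interval by its weighted norm on the interval. Let $Z$ be a standard Cauchy variable, with density $1/(\pi(1+z^2))$. For $\delta,L\ge1$, put
\[
V:=\frac{L\delta Z^2}{L+\delta+\delta Z^2}\in[0,L).
\]

\begin{lemma}\label{LEM:growth}
Let $\nu$ be a measure on $\R$ with density at least $e^{-W}$ on $[A,\infty)$, where $W$ is continuous. If $\deg p\le r$ and $\int p^2\dif\nu=1$, then for all $\delta,L\ge1$,
\[
p(A-\delta)^2\le3\exp\Big(4r\sqrt{\delta/L}+\E\,W(A+V)\Big).
\]
\end{lemma}
\begin{proof}
By the Poisson formula, $\E\log|Z-w|$ equals $\log|i-w|$ if $\operatorname{Im}w\le0$, and it equals $\log|i-\bar w|\ge\log|i-w|$ otherwise. Hence $\log|P(i)|\le\E\log|P(Z)|$ for every nonzero polynomial $P$.

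Put $q(z)=L+\delta+\delta z^2$ and $v(z)=L\delta z^2/q(z)$. Then $V=v(Z)$, $q(i)=L$, $v(i)=-\delta$, and
\[
\E\log q(Z)=2\log\big(\sqrt\delta+\sqrt{L+\delta}\big)=\log L+2\arsinh\sqrt{\delta/L}.
\]
Taking $P=q^r\cdot p(A+v)$ gives
\begin{equation}\label{EQ:poisson}
\log p(A-\delta)^2\le4r\sqrt{\delta/L}+\E\log p(A+V)^2.
\end{equation}
The function $v$ maps each half-axis bijectively onto $[0,L)$. So by Jensen's inequality,
\[
\E\log\Big(p(A+V)^2e^{-W(A+V)}|v'(Z)|\,\pi(1+Z^2)\Big)\le\log\Big(2\int_A^{A+L}p^2e^{-W}\dif t\Big)\le\log2.
\]
We have $\E\log(\pi(1+Z^2))=\log4\pi$ and $\E\log|Z|=0$. Since $v'(z)=2L\delta(L+\delta)z/q(z)^2$ and $\E\log q(Z)\le\log(4(L+\delta))$, we also have
\[
\E\log|v'(Z)|\ge\log\frac{L\delta}{8(L+\delta)}\ge-\log16.
\]
Thus $\E\log p(A+V)^2\le\E\,W(A+V)+\log(8/\pi)$. Insert this into~\eqref{EQ:poisson}.
\end{proof}

We will need two estimates for $\E V^\gamma$. With $y=\sqrt\delta\,|Z|$ we have $V\le Ly^2/(L+y^2)$, so
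\[
\E V^\gamma\le\frac2\pi\sqrt\delta\int_0^\infty\Big(\frac{Ly^2}{L+y^2}\Big)^\gamma\frac{\dif y}{\delta+y^2}.
\]
For $0<a\le\min\{\delta,L\}$, splitting the integral at $\sqrt a$ and $\sqrt L$ yields
\begin{equation}\label{EQ:V1}
\E V^\gamma\le\frac2\pi\sqrt\delta\,\Big(a^{\gamma-1/2}+\int_{\sqrt a}^{\sqrt L}y^{2\gamma-2}\dif y+L^{\gamma-1/2}\Big).
\end{equation}
For $\gamma>1/2$, dropping $\delta$ from the denominator yields
\begin{equation}\label{EQ:V2}
\E V^\gamma\le\frac1\pi\,\Bt\big(\gamma-\tfrac12,\tfrac12\big)\sqrt\delta\,L^{\gamma-1/2}.
\end{equation}

The bounds~\eqref{EQ:pf} commute with increasing affine maps of $f$. So in Theorem~\ref{THM:general} we may assume that $\bar f=0$ and $s=1$. Then
\begin{equation}\label{EQ:subg}
\E f^2\le1,\qquad\E\,e^{f_-^2/2}\le1+\int_0^\infty te^{t^2/2}\cdot2e^{-t^2}\dif t=3.
\end{equation}
In this section we write $\ell:=\sqrt N$, so that $M^{-\gamma}=\ell^{2-\gamma}$.

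\begin{lemma}\label{LEM:density}
With this normalization, $\ell\ge c$. Moreover, there is a constant $C_0$ such that $f_\#\Gamma_\alpha$ has density at least $\exp(-C\ell^{2-\gamma}t^\gamma)$ for $t\ge C_0\ell$.
\end{lemma}

We first deduce the theorem, and prove the lemma afterwards.

\begin{proof}[Proof of Theorem~\ref{THM:general}]
Enlarge $C_0$ so that $A:=C_0\ell\ge1$. Put $\theta=1+r/N$ and $L=A\theta^{1/\gamma}$. Let $\deg p\le r$ and $\E\,p(f)^2=1$. For $x\ge A$ we apply Lemma~\ref{LEM:growth} with $\delta=A+x\le2x$ and $W(t)=C\ell^{2-\gamma}t^\gamma$. As $r\le\theta\ell^2$, \eqref{EQ:Lambda} gives
\[
4r\sqrt{\delta/L}\le C\ell^{3/2}\theta^{1-1/(2\gamma)}\sqrt x\le C\ell^{3/2}\Lambda(\theta)\sqrt x.
\]
In~\eqref{EQ:V1} take $a=A$ and substitute $y=\sqrt A\,k^{1/(2\gamma)}$. This gives $\E V^\gamma\le C\ell^{\gamma-1/2}\Lambda(\theta)\sqrt x$, and hence
\[
\E\,W(A+V)\le C\ell^{2-\gamma}(A^\gamma+\E V^\gamma)\le C\ell^{3/2}\Lambda(\theta)\sqrt x.
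\]
So $p(-x)^2\le3\exp(C\ell^{3/2}\Lambda(\theta)\sqrt x)$ for all $x\ge A$. If $C_1\ge C_0$ is large enough, this is at most $3e^{x^2/4}$ for $x\ge D:=C_1\ell\Lambda(\theta)^{2/3}$. Using $x\le e^{x^2/4}$ and~\eqref{EQ:subg}, we get
\[
\E[f\,p(f)^2]\ge-D-3\,\E\big[f_-e^{f_-^2/4}\big]\ge-D-9\ge-10D.
\]
That is, $\Delta_r(f)\le10D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:density}]
Condition on $x_2,\dots,x_n$, and let $h(y)=f(y,x_2,\dots,x_n)$. This polynomial has degree $d$ and leading coefficient $M$. By~\eqref{EQ:subg} and Markov's inequality, with probability at least $1/2$ we have
\begin{equation}\label{EQ:goodline}
\int_\R h^2\dif\Gamma_\alpha\le4\qquad\text{and}\qquad\int_\R e^{h_-^2/2}\dif\Gamma_\alpha\le12.
\end{equation}
Fix such an $h$. All norms on the univariate polynomials of degree at most $d$ are equivalent, so the coefficients of $h$ are bounded by $C$. In particular $M\le C$, which means that $\ell\ge c$.

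Let $t\ge C_0\ell$ and $Y:=2d\,(t/M)^{1/d}$, so that $Y^\alpha=(2d)^\alpha\ell^{2-\gamma}t^\gamma$. If $C_0$ is large, then $t$ exceeds any given constant, $Y\ge1$, and $Y^\alpha\le t^2/4$. A point with $|h(y)|\le t$ lies within $(t/M)^{1/d}$ of a complex root of $h$, so these points form a set of length at most $Y$. Hence $|h|>t$ on a subset of $[-Y,Y]$ of length at least $1$.

If $h<-t$ on all of this subset, then the second integral in~\eqref{EQ:goodline} is at least $c\,e^{t^2/2-Y^\alpha}\ge c\,e^{t^2/4}>12$. So $h$ exceeds $t$ somewhere in $[-Y,Y]$. As $h(0)\le C<t$, there is a $y\in[-Y,Y]$ with $h(y)=t$. The density of $h_\#\Gamma_\alpha$ at $t$ is therefore at least
\[
\frac{c\,e^{-|y|^\alpha}}{|h'(y)|}\ge c\,Y^{1-d}e^{-Y^\alpha}\ge2e^{-CY^\alpha}.
\]
Averaging over $x_2,\dots,x_n$ loses at most a factor $2$.
\end{proof}

It remains to supply spreads. The next lemma uses a standard estimate for nonnegative summands; see~\cite{Mau03}.

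\begin{lemma}\label{LEM:sparse}
Let $f=\frac1n\sum_{j=1}^nh_j$, where $h_j\ge0$ and $\E h_j^2\le B$. Suppose that the $h_j$ can be split into $K$ groups such that the members of each group involve disjoint sets of variables. Then $\sqrt{2KB/n}$ is a spread of $f$.
\end{lemma}
\begin{proof}
The members of a group are independent, so $\Var(nf)\le KnB$ by Cauchy--Schwarz. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ we get $\E e^{-\lambda(h_j-\E h_j)}\le e^{\lambda^2B/2}$ for $\lambda\ge0$. H\"older's inequality over the groups then gives $\E e^{-\lambda n(f-\bar f)}\le e^{\lambda^2KnB/2}$. Now apply Markov's inequality and optimize over $\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{COR:convex}]
(i) Paouris and Valettas~\cite{PV18} prove that a convex function $f$ of a Gaussian vector satisfies $\P(f\le\bar f-t\sqrt{\Var f})\le e^{-ct^2}$ for all $t>1$, with an absolute constant $c>0$. So an absolute multiple of $\sqrt{\Var f}$ is a spread. By convexity $M>0$, and after a rotation $M$ is the coefficient of $x_1^d$. Apply Theorem~\ref{THM:general} with $\gamma=2/d$. For $d=4$, use also that $N\ge c$.

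(ii) Put $\beta=(d-2)/(2d-2)$. We have $\ub_\#(f_n,\Gamma_2^\omega)_r=\ub_\#(f_n(\omega\,\cdot),\Gamma_2)_r$. The polynomial $f_n(\omega\,\cdot)$ has $s\le C\max\{\omega,\omega^d\}/\sqrt n$ and $M\ge g_d\omega^d/n$. By (i), its gain is at most $Cn^{-\beta}\max\{1,\omega^d\}$ at every level.

Write its mean as $g(0)+e(\omega)$. Then $e\ge0$ by Jensen's inequality, and $e$ is a polynomial of degree $d$ with positive leading coefficient. So $\max\{1,\omega^d\}\le C(1+e(\omega))$. Once $Cn^{-\beta}\le1$, it follows for all $\omega$ and $r$ that
\[
\ub_\#(f_n,\Gamma_2^\omega)_r\ge g(0)+e(\omega)-Cn^{-\beta}(1+e(\omega))\ge g(0)-Cn^{-\beta}.
\]
Taking $r=0$ and $\omega\to0$ shows that the infimum is at most $g(0)$.
\end{proof}

\section{Products of Chebyshev polynomials achieve the optimal gain}\label{SEC:order}
In this section we prove Theorem~\ref{THM:order}. From now on we write
\[
\xi_i:=g(x_i)-\bar g\ge-m,\qquad S:=\sum_{i=1}^n\xi_i,\qquad\kappa:=g_d^{-\gamma},\qquad\ell:=n^{1/(2-\gamma)}.
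\]
Thus $N=\ell^\gamma$ and $\ell=\sqrt{nN}$. By~\eqref{EQ:pf}, $n\Delta_r(f_n)$ is the maximum of $-\E[S\,p(S)^2]$ subject to $\E\,p(S)^2=1$ and $\deg p\le r$. In particular,
\begin{equation}\label{EQ:test}
\deg p\le r\ \text{ and }\ \E[(S+D)\,p(S)^2]<0\quad\Longrightarrow\quad n\Delta_r(f_n)>D.
\end{equation}
The following estimates are of a standard kind. We prove them in Appendix~\ref{APP:tails}.

\begin{lemma}\label{LEM:tails}
For all $n\ge1$:
\begin{enumerate}
\item[(a)] $e^{cn\lambda^2}\le\E e^{-\lambda S}\le e^{Cn\lambda^2}$ for $0\le\lambda\le2$;
\item[(b)] $\P(S\le-t)\ge e^{-Ct^2/n}$ for $C\sqrt n\le t\le n/C$;
\item[(c)] $\|S\|_k\le C(\sqrt{nk}+k^{1/\gamma})$ for $k\ge1$;
\item[(d)] for each $\kappa'\in(0,\kappa)$ there is a $C'$, independent of $n$, such that $\P(S>t)\le2e^{-\kappa't^\gamma}$ for $t\ge C'\ell$.
\end{enumerate}
\end{lemma}

We now build the test polynomials. We keep track of the constants, as they will matter in Section~\ref{SEC:level}. Put
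\[
b(k):=g_d\,\big(2\,\Bt(\gamma,\tfrac12)\,k\big)^{1/\gamma}.
\]

\begin{lemma}\label{LEM:cheb}
Fix $\eta>1$. Let $1\le k_0<k_1<\dots<k_J$ be integers and let $v_1,\dots,v_J\ge0$. Put
\[
w_j:=\frac{4(k_j-k_{j-1})}{\sqrt{\eta\,b(k_j)}},\qquad G(x):=\sum_{j=1}^Jw_j\sqrt{(x-v_j)_+}.
\]
There is a polynomial $p$ of degree at most $k_J$ with the following properties.
\begin{enumerate}
\item[(a)] $\log p(-x)^2\le G(x)$ for all $x\ge0$.
\item[(b)] If $x\ge\max_jv_j$ and $t\le-x$, then $\log p(t)^2\ge(1+x/b(k_0))^{-1/2}G(x)-J\log4$.
\item[(c)] If $b(k_0)\ge C_\eta\ell$, then $\E[(S+x)p(S)^2;S\ge0]\le C_\eta(b(k_0)+x)$ for all $x\ge0$.
\end{enumerate}
Here $C_\eta$ depends only on $g$, $\alpha$ and $\eta$.
\end{lemma}
\begin{proof}
Put $b_j=\eta\,b(k_j)$ and $e_j=k_j-k_{j-1}$. Let $p_j$ be the Chebyshev polynomial of degree $e_j$, moved affinely to the interval $[-v_j,b_j]$, and let $p=\prod_jp_j$. Then $|p_j|\le1$ on this interval, and outside it
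\begin{align*}
|p_j(-x)|&=\cosh\Big(2e_j\arsinh\sqrt{\tfrac{x-v_j}{b_j+v_j}}\Big)&&(x\ge v_j),\\
|p_j(t)|&=\cosh\Big(2e_j\arcosh\sqrt{\tfrac{t+v_j}{b_j+v_j}}\Big)&&(t\ge b_j).
\end{align*}
For $y\ge0$ we have $e^y/2\le\cosh y\le e^y$ and $y/\sqrt{1+y^2}\le\arsinh y\le y$. This gives (a). It also gives (b), since $|p_j(-x)|$ increases for $x\ge v_j$.

For (c), extend $\arcosh$ by zero on $[0,1]$. We have $(t+v_j)/(b_j+v_j)\le t/b_j$ for $t\ge b_j$, and $b$ is increasing. So for $t>0$ and $t'=t/\eta$,
\[
\log p(t)^2\le4\int_0^\infty\arcosh\sqrt{t'/b(k)}\dif k=\frac{\kappa}{\Bt(\gamma,\frac12)}\int_0^{t'}\frac{y^{\gamma-1}}{\sqrt{1-y/t'}}\dif y=\kappa\eta^{-\gamma}t^\gamma.
\]
In the middle step we substituted $y=b(k)$ and integrated by parts. Lemma~\ref{LEM:tails}(d), with $\kappa\eta^{-\gamma}<\kappa'<\kappa$, now shows that $\E[(1+S)p(S)^2;S>b(k_0)]$ is bounded by a constant when $b(k_0)\ge C'\ell$. On $[0,b(k_0)]$ we have $p^2\le1$. Together these facts give (c).
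\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:order}]
Write $\Delta_r=\Delta_r(f_n)$.

\medskip\noindent\textbf{Step 1: upper bounds.}
We always have $\Delta_r\le m$. For $r\le N\le n$, Lemma~\ref{LEM:ES} in Appendix~\ref{APP:standard} gives $\Delta_r\le C\sqrt{r/n}$. If $\gamma=1$, then $N=n$ and nothing more is needed. If $\gamma<1$ and $r\ge N$, we use Theorem~\ref{THM:general}. Lemma~\ref{LEM:sparse} with $h_j=g(x_j)-g_{\min}$ provides the spread $s=C/\sqrt n$, and $M=g_d/n$. So the parameter $N$ of Theorem~\ref{THM:general} is a constant multiple of the present one. By concavity, this changes $\Lambda$ by at most a constant factor.

\medskip\noindent\textbf{Step 2: the lower bound for $r\le N$.}
Gaussian quadrature~\cite[Section~3.4]{Sze75} gives a random variable $Y$ that takes $r+1$ values and has the same moments as $S$ up to order $2r+1$. Replacing $S$ by $Y$ does not change the optimization problem for $\Delta_r$. Since $p$ can be prescribed freely at $r+1$ points, the smallest value of $Y$ is $-n\Delta_r$.

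Put $q=2r+2$, and let $P$ be the Taylor polynomial of $e^x$ of degree $q-1$. As $q$ is even, $0\le e^x-P(x)\le\max\{1,e^x\}\,x^q/q!$ on $\R$. Hence, for $\lambda\ge0$,
\[
e^{\lambda n\Delta_r}\ge\E P(-\lambda Y)=\E P(-\lambda S)\ge\E e^{-\lambda S}-\frac{\lambda^q}{q!}\|S\|_{2q}^q\big(1+\E e^{-2\lambda S}\big)^{1/2}.
\]
Take $\lambda=\eps\sqrt{q/n}$ with $\eps\le1/2$. Since $q\le4N$, we have $\lambda\le1$, and Lemma~\ref{LEM:tails}(c) gives $\|S\|_{2q}\le C\sqrt{nq}$. With Lemma~\ref{LEM:tails}(a) and $q!\ge(q/e)^q$, we obtain
\[
e^{\lambda n\Delta_r}\ge e^{c\eps^2q}-(C\eps)^q.
\]
Fix $\eps$ so small that $C\eps\le1$ and $(C\eps)^4\le c\eps^2$. As $q\ge4$, the right-hand side is then at least $e^{c\eps^2q}-c\eps^2q/2\ge e^{c\eps^2q/2}$. So $\Delta_r\ge\frac12c\eps\sqrt{q/n}$.

\medskip\noindent\textbf{Step 3: the lower bound for $r\ge N$.}
Let $\theta\in[1,r/N]$ be maximal with $\ell\Lambda(\theta)^{2/3}\le n$. Put $\Lambda_*=\Lambda(\theta)$ and $D_0=\ell\Lambda_*^{2/3}$. We must show that $n\Delta_r\ge cD_0$. Step~2 at level $\lfloor N\rfloor$ gives $n\Delta_r\ge c\ell$. This suffices if $\Lambda_*$ is below any fixed constant. We may thus assume that $\Lambda_*$ is as large as we wish, and in particular that $1/2\le\gamma<1$.

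Let $D=\eps D_0$ for a small $\eps\in(0,1)$. The constants below do not depend on $\eps$. Apply Lemma~\ref{LEM:cheb} with
\[
\eta=2,\qquad k_0=\lceil D_0^\gamma\rceil,\qquad k_j=2^jk_0,\qquad v_j=D,
\]
and with $J$ maximal such that $k_J\le\theta N$. Then $b(k_0)\asymp D_0$, so part (c) applies for large $\Lambda_*$. By~\eqref{EQ:Lambda},
\[
1\le k_0/N\le2\Lambda_*^{2/3}\le\Lambda_*/4\le\theta/4.
\]
Thus $J\ge1$, and $J\le\log_2\theta\le2\Lambda_*$ because $\gamma\ge1/2$. Also $\Lambda(k_0/N)\le\Lambda_*/4$ and $\Lambda(\theta/2)\ge\Lambda_*/2$, so
\[
\sum_jw_j\ge c\int_{k_0}^{\theta N/2}k^{-1/(2\gamma)}\dif k=\frac{cN}{\sqrt\ell}\big(\Lambda(\theta/2)-\Lambda(k_0/N)\big)\ge\frac{cN\Lambda_*}{4\sqrt\ell}.
\]
Part (b) with $x=2D$ now gives $\log p(t)^2\ge c\sqrt\eps\,N\Lambda_*^{4/3}-C\Lambda_*$ for $t\le-2D$.

If $\eps$ is small, and $\Lambda_*$ is large in terms of $\eps$, then $C\sqrt n\le2D\le n/C$. So Lemma~\ref{LEM:tails}(b) gives $\P(S\le-2D)\ge\exp(-C\eps^2N\Lambda_*^{4/3})$. Finally, $p^2\le1$ on $[-D,0]$ by part (a). Altogether,
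\[
\E[(S+D)p(S)^2]\le CD_0-\eps D_0\exp\Big((c\sqrt\eps-C\eps^2)N\Lambda_*^{4/3}-C\Lambda_*\Big).
\]
Fix $\eps$ small enough that also $c\sqrt\eps>C\eps^2$. Since $N\ge1$, the right-hand side is negative once $\Lambda_*$ exceeds a constant. By~\eqref{EQ:test}, $n\Delta_r>\eps D_0$.
\end{proof}

\section{A half-derivative of the rate function gives the required level}\label{SEC:level}
In this section we prove Theorem~\ref{THM:level}. We begin with some facts about the functions in~\eqref{EQ:IH}.

\medskip\noindent\textbf{The rate function.}
The function $\psi(\lambda)=\log\E e^{-\lambda\xi_1}$ is smooth on $[0,\infty)$, with $\psi''>0$, $\psi(0)=\psi'(0)=0$ and $\psi'(\infty)=m$. So $I=0$ on $(-\infty,0]$, and $I'=(\psi')^{-1}$ is continuous and strictly increasing on $[0,m)$. For $u<m$, Chernoff's bound and Cram\'er's theorem~\cite[Section~2.2.1]{DZ98} give
\begin{equation}\label{EQ:cramer}
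\P(S\le-nu)\le e^{-nI(u)},\qquad\lim_{n\to\infty}\tfrac1n\log\P(S\le-nu)=-I(u).
\end{equation}
Let $U$ be continuous on $[u',u'']$, where $0\le u'<u''\le m$. Cut this interval into short pieces, and apply the first bound at their left endpoints. This gives
\begin{equation}\label{EQ:laplace}
\limsup_{n\to\infty}\tfrac1n\log\E\big[e^{nU(-S/n)};\,u'\le-S/n\le u''\big]\le\sup_{u'\le u<u''}\big(U(u)-I(u)\big).
\end{equation}

\medskip\noindent\textbf{Abel inversion.}
Put $\tau(u):=\frac2\pi H(u)=\frac2\pi\int_0^uI'(u-v)v^{-1/2}\dif v$. This function is continuous and strictly increasing on $[0,m)$, with $\tau(0)=0$. Let $\phi$ be its inverse. Then for $0\le u<m$,
\begin{equation}\label{EQ:abel}
I(v)=\int_0^{\tau(u)}\sqrt{(v-\phi(x))_+}\dif x\qquad\text{for all } v\le u.
\end{equation}
Indeed, both sides vanish for $v\le0$. For $v>0$, Fubini's theorem turns the right-hand side into
\[
\int_0^v\frac{\tau(y)\dif y}{2\sqrt{v-y}}=\int_0^vI'(z)\Big(\frac1\pi\int_z^v\frac{\dif y}{\sqrt{(y-z)(v-y)}}\Big)\dif z=I(v).
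\]

The growth that a polynomial of degree $r$ can afford is measured by
\[
\Phi_r:=\sum_{k=1}^r\frac4{\sqrt{b(k)}}.
\]

\begin{proposition}\label{PROP:limit}
Let $\alpha<d\le2\alpha$ and $u_*\in(0,m)$. If $r=r_n$ satisfies $\Phi_r\sim\tau(u_*)\sqrt n$, then $\Delta_r(f_n)\to u_*$.
\end{proposition}
\begin{proof}
We have $1/2\le\gamma<1$, and so $\Phi_n=o(\sqrt n)$ and $b(n)/n\to\infty$. In particular $r>n$ for large $n$. Also $\Phi_r\ge c\log r$, so $\log r=O(\sqrt n)$.

\medskip\noindent\textbf{Step 1: every smaller gain is reached.}
Let $0<u_0<u_1<u_*$. Choose $\eta>1$ with $\tau':=\tau(u_*)/\sqrt\eta>\tau(u_1)$. In Lemma~\ref{LEM:cheb} take $k_0=n$ and
\[
k_j=\min\big\{r,\lceil(1+n^{-1/4})k_{j-1}\rceil\big\},
\]
stopping at $k_J=r$. Then $J=O(n^{3/4})$ and $k_j/k_{j-1}\le1+2n^{-1/4}$. It follows that $w_j\le2n^{-1/4}\Phi_r$ and $\sum_jw_j\sim(\Phi_r-\Phi_n)/\sqrt\eta$. So the points $y_j:=(w_1+\dots+w_j)/\sqrt n$ partition $[0,y_J]$ with mesh tending to zero, and $y_J\to\tau'$.

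Choose $v_j=n\,\phi(\min\{y_j,\tau(u_0)\})\le nu_0$. Then $G(nu)/n$ is a Riemann sum. It converges, uniformly for $u\in[0,m]$, to
\[
U(u):=\int_0^{\tau(u_0)}\sqrt{(u-\phi(x))_+}\dif x+\big(\tau'-\tau(u_0)\big)\sqrt{(u-u_0)_+}.
\]
By~\eqref{EQ:abel}, we have $U=I$ on $[0,u_0]$, and
\[
U(u_1)-I(u_1)\ge\big(\tau'-\tau(u_1)\big)\sqrt{u_1-u_0}>0.
\]
Now split $\E[(S+nu_0)p(S)^2]$ according to the value of $S$.
\begin{itemize}
\item The range $S\ge0$ contributes $O(n^{1/\gamma})$, by Lemma~\ref{LEM:cheb}(c).
\item The range $-nu_0\le S<0$ contributes at most $e^{o(n)}$, by Lemma~\ref{LEM:cheb}(a) and~\eqref{EQ:laplace}.
\item On the range $S<-nu_0$ the integrand is nonpositive. The part $S\le-nu_1$ contributes at most $-\exp\big(n(U(u_1)-I(u_1))-o(n)\big)$, by Lemma~\ref{LEM:cheb}(b) and~\eqref{EQ:cramer}.
\end{itemize}
The total is negative for large $n$, and then $\Delta_r(f_n)>u_0$ by~\eqref{EQ:test}.

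\medskip\noindent\textbf{Step 2: a lower bound on the density of $S$.}
Fix $\kappa'>\kappa$ and put $A=-nu_*$. For large $t$, the equation $g(y)-\bar g=t$ has a root $y\sim(t/g_d)^{1/d}$. So there is a $t_0>0$ such that $\xi_n$ has density at least $e^{-\kappa't^\gamma}$ for $t\ge t_0$. Condition on $S'=S-\xi_n$, and note that $S'\ge-nm$. The density of $S$ at $t\ge A$ is then at least
\[
\P(S'\le t-t_0)\,e^{-\kappa'(t+nm)^\gamma}.
\]
By~\eqref{EQ:cramer} and the continuity of $I$, we have $\frac1n\log\P(S'\le-nu-t_0)\to-I(u)$. These functions are monotone in $u$ and nonpositive, and $I$ vanishes on $(-\infty,0]$. So the convergence is uniform for $u\le u_*$. Further, $(t+nm)^\gamma\le(t-A)^\gamma+(nm)^\gamma$. Hence $S$ has density at least $e^{-W}$ on $[A,\infty)$, where
\[
W(t)=nI(-t/n)+\kappa'(t-A)^\gamma+\eps_nn,\qquad\eps_n\to0.
\]

\medskip\noindent\textbf{Step 3: no larger gain is reached.}
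Let $u_*<u_2<m$, and let $p$ be optimal at level $r$, with $\E\,p(S)^2=1$. For $u\in[u_2,m]$ put $h=u-u_*$. We apply Lemma~\ref{LEM:growth} with $\delta=nh$ and $L=b(r)$. All error terms below are uniform in $u$. We claim that
\begin{equation}\label{EQ:type}
4r\sqrt{\delta/L}+\kappa\,\E V^\gamma\le(1+o(1))\,\Phi_r\sqrt\delta.
\end{equation}
Note that $\kappa L^\gamma=2\Bt(\gamma,\frac12)r$. For $\gamma=1/2$ this reads $\sqrt L=2\pi r/\kappa$, and $\Phi_r\sim\frac{2\kappa}\pi\log r$. So~\eqref{EQ:type} follows from~\eqref{EQ:V1} with $a=1$. For $\gamma>1/2$ we use~\eqref{EQ:V2} and the identity $\Bt(\gamma,\frac12)\Bt(\gamma-\frac12,\frac12)=\pi/(\gamma-\frac12)$. They bound the left-hand side of~\eqref{EQ:type} by
\[
\Big(4+\frac4{2\gamma-1}\Big)\frac{r}{\sqrt L}\sqrt\delta=\frac1{1-1/(2\gamma)}\cdot\frac{4r}{\sqrt{b(r)}}\sqrt\delta\sim\Phi_r\sqrt\delta.
\]
This proves the claim.

Since $L/n\to\infty$, we have $V/n\to hZ^2$ for each value of $Z$, uniformly in $h\le m$. The function $I$ is bounded and uniformly continuous on $(-\infty,u_*]$. So by dominated convergence, $\E\,I(u_*-V/n)=\E\,I(u_*-hZ^2)+o(1)$. As $\kappa'>\kappa$ was arbitrary, Lemma~\ref{LEM:growth}, Step~2 and~\eqref{EQ:type} give
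\[
\tfrac1n\log p(-nu)^2\le U_*(u)+o(1),\qquad U_*(u):=\E\,I(u_*-hZ^2)+\tau(u_*)\sqrt h.
\]
To evaluate $U_*$ we use the elementary integral $\E\sqrt{(a-hZ^2)_+}=\sqrt{a+h}-\sqrt h$, valid for $a\ge0$. Together with~\eqref{EQ:abel} it gives $U_*(u)=\int_0^{\tau(u_*)}\sqrt{u-\phi(x)}\dif x$. Using~\eqref{EQ:abel} once more, we get for $u_2\le u<m$,
\[
I(u)-U_*(u)=\int_{\tau(u_*)}^{\tau(u)}\sqrt{u-\phi(x)}\dif x\ge\int_{\tau(u_*)}^{\tau(u_2)}\sqrt{u_2-\phi(x)}\dif x>0.
\]
Recall that $S\ge-nm$. So~\eqref{EQ:laplace} shows that $\E[p(S)^2;S\le-nu_2]\to0$, and hence
\[
\Delta_r(f_n)=-\tfrac1n\E[S\,p(S)^2]\le u_2+m\,\E[p(S)^2;S\le-nu_2]=u_2+o(1).
\]
Since $u_0$ and $u_2$ can be taken arbitrarily close to $u_*$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:level}]
Part (iii) and the lower bound in (i) follow from Theorem~\ref{THM:order}.

For the upper bound in (i), we have $\gamma=1$, $\ell=n$ and $b(k)=4g_dk$. Fix $u_1\in(u,m)$ and a large integer $K$. Apply Lemma~\ref{LEM:cheb} with $\eta=2$, $J=1$, $k_0=Kn$, $k_1=2Kn$ and $v_1=nu$. Then $G(nu_1)=n\sqrt{K(u_1-u)/g_d}$, and $b(k_0)\ge\max\{C_\eta,m\}\,n$ if $K$ is large. So, with~\eqref{EQ:cramer},
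\[
\E[(S+nu)p(S)^2]\le O(n)-\exp\Big(n\sqrt{K(u_1-u)/(2g_d)}-nI(u_1)-o(n)\Big).
\]
For a large enough fixed $K$, this is negative for all large $n$. Thus $R_n(u)\le2Kn$.

For (ii), let $0<u_-<u<u_+<m$. The sequence $\Phi_r$ tends to infinity with bounded increments, so there are levels $r_n^\pm$ with $\Phi_{r_n^\pm}\sim\tau(u_\pm)\sqrt n$. By Proposition~\ref{PROP:limit}, we have $r_n^-<R_n(u)\le r_n^+$ for large $n$. Letting $u_\pm\to u$ gives $\Phi_{R_n(u)}\sim\frac2\pi H(u)\sqrt n$. Inserting the definition of $b(k)$ gives the stated formula. For $d=2\alpha$, use $\Bt(\frac12,\frac12)=\pi$.
\end{proof}

\section{Discussion}
We have determined how the push-forward bounds for separable polynomials depend on the dimension. Consider a fixed gain under the Gaussian measure. The standard bounds need matrices of size $e^{\Theta(n)}$ in every degree. The push-forward bounds need size $\Theta(n)$ for quadratics, and size $e^{\Theta(\sqrt n)}$ for quartics, which is still a saving but is no longer polynomial. From degree $6$ on no size suffices, and the gap found in~\cite{SW24} grows to the whole distance between the mean and the minimum.

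\subsection*{Extensions}
We end with one consequence and two open questions.
\begin{itemize}
\item The polynomials $f_n$ are of course easy to minimize, but the failure is not tied to that. Let $d>2\alpha$, and let $f$ be any polynomial of degree $d$ as in Lemma~\ref{LEM:sparse}, with $K$ and $B$ bounded. If a single pure power $x_i^d$ has coefficient at least $c/n$, then Theorem~\ref{THM:general} gives $\sup_r\Delta_r(f)=O(n^{-(d-\alpha)/(2d-\alpha)})$.
\item For $d>2\alpha$ we obtain $\sup_r\Delta_r(f_n)$ only up to constant factors. We expect that $n^{(d-\alpha)/(2d-\alpha)}\sup_r\Delta_r(f_n)$ has a limit, depending on $g$ only through $d$, $g_d$ and $\Var g$. We have not proved this.
\item Theorem~\ref{THM:general} assumes a sub-Gaussian lower tail. It would be interesting to know what replaces it for dense nonconvex polynomials, where both tails can be heavy over a long range.
\end{itemize}

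\appendix

\section{Proof of \texorpdfstring{Lemma~\ref{LEM:tails}}{the tail estimates}}\label{APP:tails}
Part (a) holds because $\psi(\lambda)=\log\E e^{-\lambda\xi_1}$ has $\psi(0)=\psi'(0)=0$, while $\psi''$ is continuous and positive on $[0,2]$.

For (b), let $c$ be the constant of (a) and put $\lambda=2t/(cn)$. In the stated range of $t$ we have $\lambda\le1$ and $\lambda t\ge\log2$. Hence $\frac12\E e^{-\lambda S}\ge\frac12e^{2\lambda t}\ge e^{\lambda t}$. By the Paley--Zygmund inequality and (a),
\[
\P(S\le-t)\ge\frac{(\E e^{-\lambda S})^2}{4\,\E e^{-2\lambda S}}\ge\tfrac14e^{-4Cn\lambda^2}.
\]
This gives (b), since $t^2\ge n$.

For (c) and (d), fix $\kappa''\in(0,\kappa)$. By the definition of $\gamma$ and $\kappa$, the expectation $\E[(1+\xi_1^2)\exp(\kappa''(\xi_1)_+^\gamma)]$ is finite. Let $t>0$ and $0\le\lambda\le\kappa''t^{\gamma-1}$. On the event $\xi_1\le t$ we have $\lambda(\xi_1)_+\le\kappa''(\xi_1)_+^\gamma$. Using $e^x\le1+x+\frac12x^2e^{x_+}$ and $\E[\xi_1;\xi_1\le t]\le0$, we get $\E[e^{\lambda\xi_1};\xi_1\le t]\le1+C\lambda^2$. Distinguishing whether some $\xi_i$ exceeds $t$, we find
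\begin{equation}\label{EQ:trunc}
\P(S>t)\le Cn\,e^{-\kappa''t^\gamma}+e^{-\lambda t+Cn\lambda^2},
\end{equation}
where $C$ depends also on $\kappa''$.

For (d), take $\kappa''\in(\kappa',\kappa)$ and $\lambda=\kappa''t^{\gamma-1}$. If $t\ge C'\ell$, then $n\le(t/C')^{2-\gamma}$. So for large $C'$, both terms in~\eqref{EQ:trunc} are at most $e^{-\kappa't^\gamma}$.

For (c), take $\kappa''=\kappa/2$ and $\lambda=\min\{t/(2Cn),\kappa''t^{\gamma-1}\}$. For $t\ge\sqrt n$, bound the factor $n$ in the first term of~\eqref{EQ:trunc} by $t^2$. This gives $\P(S>t)\le Ce^{-ct^\gamma}+Ce^{-ct^2/n}$, and for $t<\sqrt n$ this bound is trivial once $C$ is large. The lower tail satisfies the same bound, by Lemma~\ref{LEM:sparse}. Integrating against $kt^{k-1}\dif t$ gives (c). \qed

\section{Comparison with the standard bounds}\label{APP:standard}
The following estimate applies to both hierarchies.

\begin{lemma}\label{LEM:ES}
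Both $\ub(f_n,\Gamma_\alpha)_r$ and $\ub_\#(f_n,\Gamma_\alpha)_r$ are at least
\[
\bar g-2\|\xi_1\|_2\sqrt{r/n}-mr/n.
\]
\end{lemma}
\begin{proof}
Each of the two bounds equals $\E[f_nP^2]$ for some polynomial $P$ with $\|P\|_2=1$, in which every monomial involves at most $r$ variables. Let $E_i$ denote integration over $x_i$, and put $Q_i=1-E_i$. The orthogonal Efron--Stein decomposition~\cite{ES81} has the form $P=\sum_{|T|\le r}P_T$, with $Q_iP=\sum_{T\ni i}P_T$. So $\sum_i\|Q_iP\|_2^2\le r$. The variable $\xi_i$ is centered, independent of $E_iP$, and at least $-m$. Therefore
\[
\E[\xi_iP^2]=2\,\E[\xi_i\,(E_iP)(Q_iP)]+\E[\xi_i(Q_iP)^2]\ge-2\|\xi_1\|_2\|Q_iP\|_2-m\|Q_iP\|_2^2.
\]
Average over $i$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}
Let $\alpha\ge1$ and $u\in(0,m)$. The least $r$ with $\ub(f_n,\Gamma_\alpha)_r\le\bar g-u$ is $\Theta(n)$.
\end{proposition}
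\begin{proof}
The lower bound follows from Lemma~\ref{LEM:ES}. By Theorem~\ref{THM:known}, there is a univariate sum of squares $\sigma$, of some degree $2k$, with $\int\sigma\dif\Gamma_\alpha=1$ and $\int g\sigma\dif\Gamma_\alpha\le\bar g-u$. The product $\prod_i\sigma(x_i)$ is feasible at level $kn$, and gives the same value for $f_n$.
\end{proof}

\end{document}
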